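# SILOFF: Bounded Approximation Regret for Multi-UAV Task Offloading with Overloads as the Only Signal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unmanned aerial vehicles (UAVs) that offload tasks of different sizes to nodes of limited capacity must learn to solve a generalized assignment problem (GAP). The DELOFF scheme has $O(\log T)$ regret against one half of the optimum, using a known reward gap and control messages between UAVs and nodes. We present SILOFF, which uses neither. Each UAV observes only its own rewards, and initially knows no capacity and no other UAV's demand. We assume stationary rewards, a common clock, distinct identifiers, integer demands of known bit length, and known numbers $H$ of UAVs and $K$ of nodes. We also assume that an overloaded node drops each request with probability at least a known $p>0$. For fixed $\varepsilon>0$, SILOFF runs in polynomial time and has regret $\tilde O(H^2K/p^2)$ against the fraction $1-1/e-\varepsilon$ of the optimum, for every horizon $T$. The hidden factor is polynomial in the bit length and depends on the mean rewards only through a double logarithm of the optimum. A variant matches any offline approximation ratio for GAP, up to $\varepsilon$, with regret $\tilde O(H^3K^3/p^2)$. Lower bounds show that the exponents of $K$ and $p$ in the first bound cannot be reduced.

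**Keywords:** unmanned aerial vehicle; computation offloading; multi-player bandit; generalized assignment; implicit communication

## 1. Introduction

UAVs carry little computing power, so they send tasks to edge servers and helper terminals. They must learn the quality of these nodes from experience while sharing the nodes' capacity. Zhu et al. [1] model this as a multi-player bandit problem. Their main theorem bounds the regret of DELOFF against one half of the optimal reward by

$$
O\big(H(H+K)H_{\max}^2\,g_{\min}^{-2}\log T\big). \tag{1}
$$

Here $H_{\max}$ is the ratio of the largest capacity to the smallest demand, and $g_{\min}$ is a reward gap. Three limitations remain.

(a) **Control messages.** The UAVs send numerical estimates to the nodes. Each node must solve a knapsack problem and return the result.

(b) **Prior information.** The capacities and demands are inputs to the algorithm, and its exploration length depends on $g_{\min}$.

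(c) **Strength of the guarantee.** The bound grows with $T$ and is infinite when rewards tie. Its benchmark is below what polynomial-time algorithms achieve offline.

When a node holds one task, players can replace messages by deliberate collisions. Unequal demands obstruct this method. At a node of capacity 10 with demands 6, 6 and 1, the last UAV never affects whether the node is overloaded. Even with all the data known, deciding whether a UAV of demand 1 can affect an overload is the Subset Sum problem. Yet UAVs that cannot signal may hold most of the reward.

We overcome this by finding signalling channels for some UAVs and reserving room for all the others. Our contributions are as follows.

- We give a screening protocol that takes a nearly linear number of overload tests per node. It starts with no knowledge of the capacity or of other UAVs' demands, and it loses an arbitrarily small fraction of the optimum (Lemma 1).
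- Under the assumptions of Section 3, we obtain horizon-independent regret from each UAV's own rewards alone. The benchmark fraction is $1-1/e-\varepsilon$, or $\rho-\varepsilon$ given any offline $\rho$-approximation (Theorem 1).
- If the control messages of [1] are available, no assumption on drop probabilities is needed. The regret against $1-1/e-\varepsilon$ is then $\tilde O(H(H+K))$, uniformly over horizons and reward distributions (Corollary 1).
- We prove lower bounds of order $HK$ and $p^{-2}$. We also show that a better benchmark with polynomial time and regret would give a better offline algorithm (Proposition 1).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the screening protocol, and Section 5 presents the learning scheme and its analysis. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Related Work

The closest predecessor of DELOFF is H-DEBO, by Wang, Ye and Lui [2]. It has the same benchmark and logarithmic regret, and both schemes follow the sequential knapsack algorithm of Cohen, Katzir and Raz [3]. Offline, Fleischer et al. [4] obtain the ratio $1-1/e-\varepsilon$ by sampling one feasible set per node. Feige and Vondrák [5] exceed $1-1/e$ by a small constant. We use the rounding of [4] and claim no new offline ratio.

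Communication through forced collisions was developed by Boursier and Perchet [6]. BEACON [7] handles player-dependent rewards and approximation oracles. It assumes that each arm serves one player and that collisions are observed, and its communication cost is $\tilde O(H^2K\log T)$. Unobserved collisions are treated in [8,9], and for adversarial rewards in [10]. Inferring a collision from repeated low rewards is an idea from [8,9].

In the shareable-arm models of [11,12], congestion depends on the number of players, so all players have the same effect on an arm. Payoff-based dynamics [13] apply to general interdependent games, but their guarantee is asymptotic. We know of no earlier message-free scheme with a polynomial regret bound for unequal private demands and hidden capacities.

Approximation regret for combinatorial bandits is studied in [14]. Bounded regret is known in single-player problems with a known optimal value and gap [15], or with a target below the optimum [16]. Our independence of the horizon likewise comes from slack in the benchmark. We also use partial enumeration [17], the knapsack approximation scheme [18], and multiplicative price updates in the style of [19]. The main new ingredient is the protocol of Section 4.

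## 3. System Model and Problem Formulation

### 3.1. System Model

There are $H$ UAVs and $K$ nodes. UAV $h$ has demand $c_{h,k}\in\{1,\dots,2^b-1\}$ at node $k$, which has capacity $C_k\in(0,\infty]$. A set of UAVs *fits* a node if its total demand is at most the capacity. Otherwise it *overloads* the node.

In each slot, each UAV requests one node or stays idle. A served request earns a reward in $[0,1]$ with unknown mean $u_{h,k}$, and a dropped request earns zero. The array of potential rewards is i.i.d. across slots, with arbitrary dependence within a slot. We put $u_{h,k}=0$ if $c_{h,k}>C_k$.

This covers the three computation modes of [1]. At a server, the demand is the task's computation amount. A terminal has unit demands and unit capacity. Local computing is a node of infinite capacity. A node that a UAV cannot use has mean zero for that UAV.

**Assumption 1.** *If the requests at a node fit, all are served. Otherwise the node serves a subset that fits, chosen independently of the current rewards. Conditionally on the past and the current requests, each request at an overloaded node is dropped with probability at least $p>0$.*

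Dropping all requests gives $p=1$. Serving them in uniformly random order, and stopping at the first that does not fit, gives $p=1/H$. The UAVs need not know the rule.

Each UAV knows its identifier $h\in\{1,\dots,H\}$, its own demands, the slot number, and $H,K,b,p$. It has private randomness and observes only its own reward. In particular, it is not told whether a zero reward was caused by a drop. We call a policy with this information *silent*.

### 3.2. Problem Formulation

An assignment sends each UAV to at most one node, so that the set at each node fits. Let $\mathrm{OPT}$ be the largest total mean reward of an assignment. If $r_h(t)$ is the reward of UAV $h$ in slot $t$, the $\alpha$-regret is

$$
\mathcal R_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\sum_{t=1}^T\sum_{h=1}^H\mathbb E[r_h(t)]. \tag{2}
$$

The bound (1) concerns $\mathcal R_{1/2}$. We assume $\mathrm{OPT}>0$, since otherwise the regret is zero.

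Throughout, fix $\varepsilon\in(0,1)$ and put

$$
m=\lceil 10/\varepsilon\rceil,\qquad \eta=1/m,\qquad P=b+\lceil\log_2H\rceil+1 .
$$

## 4. Overload-Based Screening

Fix a node and omit its index. Write $c(S)$ for the total demand of a set $S$. Some UAVs are *participants*. Each participant knows that it is one, and fits the node alone. The other UAVs stay away.

In this section time is divided into rounds, and a participant that requests the node in a round learns whether it was overloaded. Section 5 obtains this information from rewards.

### 4.1. The Echo Test

Let $S$ be a set of participants, where each UAV needs to know only whether it belongs to $S$. The procedure $\mathrm{Test}(S,h)$ takes two rounds.

1. The members of $S$ request the node.
2. Those that detected an overload request it again. So does the listener $h$, if it is a participant.

If $S$ overloads the node, the second round is overloaded. Otherwise $h$ is alone in that round. Thus $h$ learns whether $S$ fits, whether or not $h\in S$.

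### 4.2. The Screening Protocol

The protocol splits the participants into a *vocal* set $D$ and a *mute* set $M$. Let $\mathcal F(D)$ be the family of sets $Q\cup D_j$. Here $Q\subseteq D$ has fewer than $m$ members, and $D_j$ consists of the $j$ members of $D$ with smallest demands, for $0\le j\le|D|$. Ties are broken by identifier. The family has at most $(H+1)^m$ members.

**Algorithm 1: Screening at one node**

Start with $D=F=\emptyset$ and all participants in $M$. Perform $P$ phases, each consisting of the following steps.

1. **Fill.** Put $X=F$ and $G=\emptyset$. For $h=1,\dots,H$, run $\mathrm{Test}(X\cup G,h)$ and $\mathrm{Test}(X\cup(\{h\}\cap M),h)$. If $h\in M$, it acts as follows.
   - If the second set fits, $h$ joins $X$.
   - Otherwise $h$ is *rejected*. If the first set fits, it also joins $G$.
2. **Trim.** Put $J=X\cup G$. For $h=1,\dots,H$, run $\mathrm{Test}(J,h)$ and $\mathrm{Test}(J\setminus\{h\},h)$. If $h\in M\cap X$ and $J$ overloads the node, it acts as follows.
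   - If $J\setminus\{h\}$ also overloads the node, $h$ leaves $J$.
   - Otherwise $h$ is *critical*.
3. **Report.** The rejected and critical UAVs move from $M$ to $D$. The UAV that joined $G$ in the first phase is the *hub*. All vocal UAVs send it their demands.
4. **Calibrate.** The hub finds a set $F\in\mathcal F(D)$ of largest demand among those that fit, with a fixed tie-breaking rule. It tells each UAV whether it belongs to $F$.

At the end, put $\hat C=c(F)$.

Every step has a fixed number of rounds, padded with idle rounds if necessary. If there is no hub, Steps 3 and 4 have no effect. The proof below implements their transmissions by echo tests.

**Lemma 1.** *Algorithm 1 takes $O(HP(bP+m\log 2H))$ rounds. At its end, each participant knows whether it is vocal, and the following hold.*

*(i) If $D\neq\emptyset$, the hub knows $D$, the demands of its members, and $\hat C$. In $O(HP)$ rounds it can exchange one bit in each direction with every vocal UAV.*

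*(ii) $\hat C+c(M)\le C$.*

*(iii) Let $S\subseteq D$ fit, and let $w$ be nonnegative weights. Then some $S'\subseteq S$ has $c(S')\le\hat C$ and $w(S')\ge(1-\eta)w(S)$.*

**Proof.** During Fill, $X$ fits and only grows. Hence $X\cup G$ overloads the node exactly when $G\ne\emptyset$, so only the first rejected UAV joins $G$. If the first phase rejects nobody, all participants fit together and $D$ stays empty. The lemma is then immediate, so assume there is a hub.

*Channels.* Let $X_j,J_j$ be the final sets of phase $j$. Every UAV remembers its own membership in them. If $h$ was rejected in phase $j$, then $X_j$ fits and $X_j\cup\{h\}$ does not. If $h$ was critical, then $J_j$ does not fit, while $J_j\setminus\{h\}$ does because $J$ only shrinks.

To send a bit to $h$, run $\mathrm{Test}(X_1,h)$, with the hub adding itself to the tested set exactly when the bit is 1. Reaching every UAV takes $H$ tests.

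For the reverse direction, give each identifier $h$ a turn. In that turn, test all sets $X_j$ and $J_j$ constructed so far, with the hub listening. To send 1, a UAV rejected in phase $j$ adds itself to $X_j$, and a UAV critical in phase $j$ withdraws from $J_j$. To send 0 it changes nothing. The hub knows that $X_j$ fits, and it learned the status of $J_j$ during Trim. It therefore decodes 1 exactly when some outcome changes. This takes at most $2PH$ tests.

Demands are positive, so Report also identifies the vocal UAVs. For Calibrate, the hub sorts $\mathcal F(D)$ by demand and performs a binary search. Each of its $O(m\log 2H)$ probes consists of sending membership bits and running one test. This proves (i) and the round count.

*Room for the mute UAVs.* Consider a phase with $G=\{g\}$, and let $M'$ be the mute set after it. The members of $M'$ are exactly those that left $J$. Thus

$$
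c(X)+c_g-c(M')=c(J)>C\ge c(X),
$$

so $c(M')<c_g$. The old mute set contains both $M'$ and $g\notin M'$. Its total demand has therefore fallen by more than half.

That demand is an integer and starts below $H2^b$, so at most $P-1$ phases have a rejection. In a phase with no rejection, $F\cup M$ fits, and $D,M,F$ do not change then or later. This proves (ii).

*Loss from calibration.* Put $\sigma=C-\hat C$, and let $Q$ be the members of $S$ with demand at least $\sigma$. If $|Q|\ge m$, delete the member of $Q$ of least weight. The remaining demand is at most $C-\sigma=\hat C$, and the lost weight is at most $w(S)/m$.

If $|Q|<m$, add to $Q$ all members of $D$ with demand below $\sigma$, in increasing order. Every set obtained lies in $\mathcal F(D)$. Whenever such a set fits, its demand is at most $\hat C$, so the next set also fits. Since $Q$ fits, induction shows that the last set has demand at most $\hat C$. That set contains $S$, so we may take $S'=S$. ∎

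After screening every node, we obtain the *reduced instance*. Node $k$ has capacity $\hat C_k$ and admits only its participants. Vocal participants keep their demands, and mute participants have demand zero.

By (ii), every assignment of the reduced instance is feasible in the original one. By (iii), for any nonnegative weights on participant–node pairs, the reduction keeps at least a fraction $1-\eta$ of the optimum.

## 5. Silent Bandit Learning for Task Offloading

### 5.1. Epochs, Estimates and Overload Detection

Epoch $i=1,2,\dots$ starts afresh. Its rounds last $2^i$ slots, during which each UAV repeats one action. The epoch has $N_i$ control rounds, used for exploration, screening and assignment. These are followed by $4mN_i2^i$ exploitation slots. The timetable in Section 5.2 determines $N_i$. Put

$$
\gamma=\min\{\eta,p/4\},\qquad
\theta_i=\frac{3\ln(2mHN_i)}{\gamma^2\,2^i}. \tag{3}
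$$

**Exploration** takes $L=\max\{H,K\}$ rounds. In round $j$, UAV $h$ requests the node $k\in\{1,\dots,K\}$ with $k\equiv h+j\pmod L$, if there is one. Each UAV thus visits each node alone and records its average reward $\hat u_{h,k}$.

UAV $h$ participates at node $k$ if $\hat u_{h,k}\ge2\theta_i$. Its weight $w_{h,k}$ is then $\hat u_{h,k}$ rounded down to an integer power of $1+\eta$. In later rounds at node $k$, it declares an overload exactly when its average reward is below $(1-p/2)\hat u_{h,k}$.

### 5.2. The SILOFF Algorithm

**Algorithm 2: Epoch $i$ of SILOFF**

1. Explore, and determine the participants and weights.
2. Run Algorithm 1 at each node in turn.
3. Compute an assignment of the reduced instance by version A or B below.
4. Play that assignment throughout the exploitation slots.

UAVs keep to the timetable even after a detection error. A UAV that receives malformed data stays idle for the rest of the epoch.

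**Version A: price sweeps.** Put $A=\lceil\log_{1+\eta}(mH)\rceil$ and $R=mA$. Each UAV that participates somewhere holds a price $\pi_h$, initially equal to

$$
\pi_h^0=(1+\eta)^{-A}\max_k w_{h,k}.
$$

In sweep $r=1,\dots,R$, the nodes are processed in order. At node $k$:

- The vocal UAVs send their weights and prices to the hub.
- Among those with $w_{h,k}>\pi_h$, the hub selects a set of demand at most $\hat C_k$ whose surplus $\sum_h(w_{h,k}-\pi_h)$ is at least $1-\eta$ times the maximum. The scheme of [18] does this in polynomial time. The hub notifies the selected UAVs.
- A mute participant selects itself if $w_{h,k}>\pi_h$.
- Every selected UAV multiplies its price by $1+\eta$.

Let $S_k^r$ be the selected set. After each sweep, every price is replaced by $\max\{\pi_h^0,\pi_h/(1+\eta)\}$.

Finally, each node's hub draws $r$ uniformly, independently across nodes, and offers the node to the vocal members of $S_k^r$. A mute participant always counts as having an offer from that node. Each UAV takes its offer of largest weight.

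Weights and prices have the form $(1+\eta)^{-j}$ with $0\le j\le mi+A$. Each can therefore be sent in $B_i=\lceil\log_2(mi+A+1)\rceil$ bits.

**Version B: an arbitrary solver.** Suppose a solver returns, for every GAP instance, an assignment of expected weight at least $\rho$ times the optimum.

Join each UAV to the nodes at which it is vocal. Represent each of its mute options by a private node. The reduced instance then splits into independent connected components.

Each UAV forms a record of its weights, demands and statuses, and of the capacities $\hat C_k$ that it knows as a hub. In one pass, each hub in turn collects all records known to its vocal UAVs and returns their union to them. After $K$ passes, every UAV knows its component. The UAV of smallest identifier in the component runs the solver, and another $K$ passes distribute the result.

**Number of rounds.** A record has $O(K(B_i+P))$ bits. Lemma 1 therefore gives fixed timetables with

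$$
N_i=O\big(HKP(bP+m\log2H)\big)+
\begin{cases}
O(HKPRB_i)&\text{in version A},\\
O\big(H^2K^3P(B_i+P)\big)&\text{in version B}.
\end{cases} \tag{4}
$$

We pad them so that $N_i=N'+N''B_i$, with $N',N''\ge0$ independent of $i$. Then $N_i\le N_{i+1}\le2N_i$.

### 5.3. Regret Analysis

Define

$$
\Lambda=b+\log\frac{2HK}{\varepsilon p}+\log\log\Big(4+\frac1{\mathrm{OPT}}\Big),
\qquad
\Gamma=\Lambda^4\varepsilon^{-4}\big(\varepsilon^{-2}+p^{-2}\big).
$$

The algorithm does not know $\mathrm{OPT}$.

**Theorem 1.** *In the model of Section 3, including Assumption 1, SILOFF is silent and satisfies the following for every $T\ge1$.*

*(a) With version A, $\ \mathcal R_{1-1/e-\varepsilon}(T)\le O(H^2K\,\Gamma)$.*

*(b) With version B and a $\rho$-approximate solver, $\ \mathcal R_{\rho-\varepsilon}(T)\le O(H^3K^3\,\Gamma)$.*

*The implied constants are absolute. For fixed $\varepsilon$, the computation in slot $t$, apart from the solver, is polynomial in $H,K,b$ and $\log t$.*

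Taking $\varepsilon=1/8$ in (a) bounds the regret of [1] independently of $T$ and of all gaps. The solver of [5], with a sufficiently small fixed $\varepsilon$, gives bounded $(1-1/e)$-regret in polynomial time. An exact solver gives bounded $\alpha$-regret for every $\alpha<1$.

**Proof.** Put $\rho=1-1/e$ in version A. We first analyse the assignment stage without detection errors. We then bound those errors and sum over epochs.

*Step 1: assignment quality.* Let $W$ be the optimum of the reduced instance for the weights $w$. We claim that, with correct detection, the output is feasible and has expected weight at least

$$
\rho(1-\eta)^3W. \tag{5}
$$

For version B, this follows by adding the solver's guarantee over components.

For version A, feasibility holds because the UAVs that choose node $k$ are mute there or belong to the single sampled set $S_k^r$. Let $(O_k)_k$ be an optimal reduced assignment. Let $\pi_h^r$ be the price at the start of sweep $r$, and $\pi_h^{r+}$ the price at its end, before the decrease.

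Prices only rise within a sweep. Hence the surplus of $S_k^r$ is at least $(1-\eta)\sum_{h\in O_k}(w_{h,k}-\pi_h^{r+})$. A selection at price $\pi$ raises that price by $\eta\pi$, so the prices at which $h$ is selected sum to $(\pi_h^{r+}-\pi_h^r)/\eta$. Therefore

$$
\sum_k\sum_{h\in S_k^r}w_{h,k}\ \ge\
(1-\eta)\Big(W-\sum_h\pi_h^{r+}\Big)+\frac1\eta\sum_h(\pi_h^{r+}-\pi_h^r). \tag{6}
$$

Since $\pi_h^{R+1}\ge\pi_h^1$, the decrease rule gives

$$
\frac1\eta\sum_r(\pi_h^{r+}-\pi_h^r)
\ge\frac1\eta\sum_r(\pi_h^{r+}-\pi_h^{r+1})
\ge(1-\eta)\sum_r(\pi_h^{r+}-\pi_h^0).
$$

Each participant fits alone in the reduced instance, because $\mathcal F(D)$ contains all singletons of $D$. Thus $\pi_h^0\le\eta W/H$. Let $x_{h,k}$ be the fraction of sweeps with $h\in S_k^r$. Averaging (6) over the sweeps yields

$$
\sum_{h,k}x_{h,k}w_{h,k}\ge(1-\eta)^2W. \tag{7}
$$

A price never exceeds $\max_kw_{h,k}=(1+\eta)^A\pi_h^0$, and it is decreased at most $R$ times. Each UAV is therefore selected at most $R+A$ times, so $\sum_kx_{h,k}\le1+\eta$.

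UAV $h$ receives offers independently, with probability at least $x_{h,k}$ from node $k$. For $z\ge0$, let $s(z)$ be the sum of $x_{h,k}$ over nodes with $w_{h,k}>z$. By concavity, the best offer exceeds $z$ with probability at least

$$
1-e^{-s(z)}\ge\frac{1-1/e}{1+\eta}\,s(z).
$$

Integrating over $z$, summing over $h$, and using (7) proves (5).

*Step 2: estimation and detection.* Fix an epoch and write $\theta=\theta_i$. Consider a UAV that requests a node of mean $u$ during a control round. Let $\bar r$ be its average reward, and put $v=\max\{u,\theta\}$. Call the observation *accurate* if

$$
\begin{cases}
|\bar r-u|\le\gamma v&\text{when the requests fit},\\
\bar r\le(1-p)u+\gamma v&\text{when they overload the node}.
\end{cases} \tag{8}
$$

The requests are fixed throughout the round. In the overloaded case, Assumption 1 bounds each conditional mean by $(1-p)u$. The Chernoff bound, in its form for bounded conditional means, shows that (8) fails with conditional probability at most

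$$
2\exp(-2^i\gamma^2v/3)\le\frac{\eta}{HN_i}.
$$

There are at most $HN_i$ observations. Let $\delta_1$ and $\delta_2$ be the resulting union bounds for exploration and for the other control rounds. Then $\delta_1+\delta_2\le\eta$.

Suppose exploration is accurate. Every nonparticipant then has $u<3\theta$. Every participant has $u>\theta$, so it fits alone and satisfies $|\hat u-u|\le\gamma u$. For participants this gives

$$
u\ge(1-\eta)w,\qquad w\ge(1-\eta)^2u. \tag{9}
$$

Since $\gamma\le p/4$, we also have

$$
\frac{1-p+\gamma}{1-\gamma}<1-\frac p2\le\frac{1-\gamma}{1+\gamma}.
$$

Hence every later accurate observation is classified correctly.

*Step 3: reward during exploitation.* Call epoch $i$ *mature* if $3H\theta_i\le\eta\,\mathrm{OPT}$. Suppose the epoch is mature and exploration is accurate. Removing the nonparticipants from an optimal assignment costs at most $\eta\,\mathrm{OPT}$. By (9) and Lemma 1,

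$$
W\ge(1-\eta)^4\,\mathrm{OPT}.
$$

Regard the private randomness of the epoch as drawn in advance. It is independent of the exploration data, and the two together determine the error-free output. By (5) and (9), that output has expected true value at least $\rho(1-\eta)^8\,\mathrm{OPT}$.

Conditionally on accurate exploration data and on the private randomness, this output is actually produced with probability at least $1-\delta_2$. Rewards are nonnegative, and $(1-\delta_1)(1-\delta_2)\ge1-\eta$. Every exploitation slot of a mature epoch therefore has expected reward at least

$$
\rho(1-\eta)^9\,\mathrm{OPT}. \tag{10}
$$

*Step 4: summing over epochs.* The sequence $\theta_i$ is nonincreasing and tends to zero. Let $i_*$ be the first mature epoch. All later epochs are mature too.

For $i\ge i_*$, form a block from the exploitation slots of epoch $i$ and the control slots of epoch $i+1$. The latter number at most $4N_i2^i$. Every initial segment of the block thus spends at least a fraction $1-\eta$ of its slots on exploitation. Since $\rho(1-\eta)^{10}\ge\rho-\varepsilon$, (10) shows that every such segment has nonpositive $(\rho-\varepsilon)$-regret.

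Only the slots before the first block remain. For every $T$,

$$
\mathcal R_{\rho-\varepsilon}(T)\le2(4m+1)\,N_{i_*}2^{i_*}\,\mathrm{OPT}.
$$

If $i_*>1$, its minimality and (3) give $2^{i_*}\mathrm{OPT}=O(mH\gamma^{-2}\log(2mHN_{i_*}))$. If $i_*=1$, the same bound follows from $\mathrm{OPT}\le H$. Consequently,

$$
\mathcal R_{\rho-\varepsilon}(T)\le O\big(m^2\gamma^{-2}HN_{i_*}\log(2mHN_{i_*})\big). \tag{11}
$$

By (4), $\log N_i=O(\log(2mHKbi))$. Hence

$$
i_*=O\big(\log(2mHKb/\gamma)+\log(2+1/\mathrm{OPT})\big).
$$

It follows that $B_{i_*}$, $P$ and $\log(2mHN_{i_*})$ are $O(\Lambda)$, and that $R=O(m^2\Lambda)$. Thus $N_{i_*}$ is $O(m^2HK\Lambda^3)$ in version A and $O(m^2H^2K^3\Lambda^3)$ in version B. Substituting into (11) proves both bounds.

The only computation exponential in $m$ is the enumeration of $\mathcal F(D)$, which is polynomial for fixed $\varepsilon$. ∎

The same argument improves (1) in the communication model of [1].

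**Corollary 1.** *Suppose that in each slot one node, knowing its capacity and the demands, can exchange a constant number of values with each UAV. Then the drop probability and the integrality of demands need not be assumed, and price sweeps achieve*

$$
\mathcal R_{1-1/e-\varepsilon}(T)\le O\big(H(H+K)\,\varepsilon^{-6}\log^2(2HK/\varepsilon)\big)
$$

*for every horizon and all reward distributions.*

**Proof.** Omit screening, treat every participant as vocal, and let each node act as its own hub with its true capacity. No overload detection is needed, so take $\gamma=\eta$. Now $N_i=O(H+KR)$, independently of $i$, and (11) gives the bound. ∎

## 6. Lower Bounds

We assess the scheme through lower bounds and report no simulations.

**Proposition 1.**

*(i) Let $K\ge2$. Every policy, even a centralized one, has $\mathcal R_{1/2}(\lfloor K/2\rfloor)\ge H(K-2)/8$ on some instance.*

*(ii) Let $H=2$, $K=1$ and $25p^2T\le1$. Every silent policy has $\mathcal R_{3/5}(T)\ge T/200$ on some instance. Thus regret of order $p^{-2}$ is necessary as $p\to0$, and linear regret is necessary if $p=0$ is allowed.*

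*(iii) Suppose a polynomial-time policy has $\alpha$-regret at most a polynomial in $H,K,b$, for all horizons and all instances with $p=1$ and $\mathrm{OPT}\ge1$. Then GAP has a randomized polynomial-time $(\alpha-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

**Proof.** (i) Give all nodes infinite capacity. Independently for each UAV, choose one node uniformly to have constant reward 1, and give the others reward 0. Then $\mathrm{OPT}=H$, and a UAV earns 1 in slot $t$ with probability at most $t/K$. The average regret at $T=\lfloor K/2\rfloor$ is therefore at least

$$
H\sum_{t=1}^T\Big(\frac12-\frac tK\Big)\ge\frac{H(K-2)}8 .
$$

(ii) Use unit demands and unit capacity. In an overload, UAV 2 is always dropped and UAV 1 is dropped with probability $p$. UAV 1 has Bernoulli rewards of mean $1/10$. UAV 2 has constant reward 0 in the first instance and 1 in the second.

Let $a$ be the expected fraction of slots in which UAV 1 would request the node if UAV 2 were absent. In either instance, given its own history, UAV 1 observes on each request a Bernoulli variable with mean in $[(1-p)/10,\,1/10]$. Its relative entropy with respect to $\mathrm{Bernoulli}(1/10)$ is at most $p^2/9$. By the chain rule and Pinsker's inequality, its expected request fraction differs from $a$ by at most $p\sqrt{T/18}<0.05$.

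The regrets in the two instances therefore satisfy

$$
\mathcal R^{(1)}\ge0.1\,T(0.55-a),\qquad
\mathcal R^{(2)}\ge T(0.9a-0.445).
$$

Thus $9\mathcal R^{(1)}+\mathcal R^{(2)}\ge T/20$, so one of them is at least $T/200$.

(iii) Take a GAP instance with positive optimum, and set the profits of pairs that do not fit to zero. Scale the largest profit to 1, so that $\mathrm{OPT}\ge1$. Simulate the policy with these profits as deterministic rewards, dropping all requests at overloaded nodes. If its regret bound is $Z\ge1$, run it for $\lceil Z/\varepsilon\rceil$ slots and return the requests served in a uniformly random slot. This assignment has expected profit at least $\alpha\,\mathrm{OPT}-\varepsilon\ge(\alpha-\varepsilon)\mathrm{OPT}$. ∎

## 7. Conclusions

Synchronized UAVs with distinct identifiers can coordinate through their own rewards, provided an overload affects each request with probability at least a known $p>0$. In that setting, SILOFF replaces the logarithmic, gap-dependent guarantee of DELOFF by a horizon-independent bound against a larger benchmark. It needs no control messages, capacities or foreign demands as input. Up to $\varepsilon$, the best benchmark attainable with polynomial time and polynomial regret is the offline approximation threshold of GAP.

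Two questions remain open. Our silent bound exceeds the $\Omega(HK)$ lower bound by a factor of about $H$, whereas Corollary 1 matches it up to logarithms for fixed $\varepsilon\le1/8$ and $K\ge H$. We also do not know whether the common clock can be removed.
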